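# FOR HOW LONG DOES SCALE TRADE FOR TIME?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does a small model keep imitating a large one when both are trained for arbitrarily long? In the random subspace model, the known guarantee of *scale-time equivalence* deteriorates exponentially with training progress, and for exact gradient flow this is unavoidable. We show that under noisy training it does not deteriorate at all. Take any $\Lambda$-Lipschitz loss on $P$ parameters, and run Langevin dynamics on a fixed-norm vector of coordinates in a random $p$-dimensional subspace. We prove that, for every $t\ge0$, the law of the parameters at time $t$, averaged over the subspace, is within total variation distance $O((\Lambda^2+\log p)^5/\sqrt p)$ of the law of the fully trained model at time $(p-1)t$. A single typical subspace reproduces the entire learning curve, and the entire approach to equilibrium, to the same accuracy. The bound is independent of $P$. It needs no convexity, smoothness or fixed feature map, and it holds through metastable plateaus that last exponentially long. As a consequence, above a polynomial scale, parameter-wise and time-wise double descent in this model are the same curve.

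## 1 INTRODUCTION

Training curves contain long plateaus, sudden drops and second descents (Nakkiran et al., 2021). If model size can be exchanged for training time, a small model should show all of these at predictable moments. This raises a question: *does the exchange hold throughout training, or only at its beginning?*

Boopathy & Fiete (2024) and Anonymous (2027) study the exchange by confining a large model to a random $p$-dimensional subspace. They assume that the loss is smooth and depends on a fixed low-dimensional projection of the parameters. They prove that gradient flow then depends on $(p,t)$ only through $pt$, up to an error of order $p^{-1/2}e^{c\,pt}$. The guarantee expires when $pt$ is of order $\log p$, and Anonymous (2027) accordingly call it *local* equivalence.

**Theory.** We prove *global* equivalence (Theorem 3.1). Our training rule differs from theirs in two ways: it includes isotropic noise, and it fixes the norm of the trainable vector. In return, the only assumption on the loss is that it is Lipschitz, and the error bound contains neither the training time nor the size of the large model. Such a loss can have barriers of height of order $\Lambda^2$, which take time $e^{c\Lambda^2}$ to cross. Adding up errors until the dynamics equilibrates would therefore require an exponentially large subspace. We show that a polynomial one suffices.

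**A consequence for double descent.** Anonymous (2027, Conjecture 5.1) propose that error as a function of scale is error as a function of time, read on a different clock. Section 4 proves this substitution rule in our setting. Table 1 lists our claims.

Table 1: **What is and is not established.**

| Claim | Status | Where |
|---|---|---|
| Noisy training, any Lipschitz loss: equivalence holds for all time, independently of $P$. | Proved | Thm. 3.1(a,b) |
| The small and large models approach their equilibria on the same schedule. | Proved | Thm. 3.1(c) |
| Exact gradient flow can lose equivalence by $pt=2\log p$. The rate $p^{-1/2}$ and a power of $\Lambda$ are necessary. | Proved | Prop. 3.3 |
| Above a polynomial scale, parameter-wise and time-wise error curves coincide. | Proved | Cor. 4.1 |
| The exponent 5 is optimal, or the result covers discrete steps or changes of width. | *Not claimed* | Sec. 5 |

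## 2 RELATED WORK

**Random subspaces.** Li et al. (2018) found that networks can be trained in small random subspaces. Larsen et al. (2022) and Cheng et al. (2026) ask when such a subspace meets a set of low loss, which does not determine what training finds or when. Malladi et al. (2023) show that the subspace preserves the tangent kernel. Long-time dynamics have been analyzed for sketched linear regression (Bordelon et al., 2024; Paquette et al., 2024). The results closest to ours are the local theorems above. We know of no earlier all-time result for general non-convex losses.

**Diffusions and random sections.** With no loss, our theorem reflects the classical relation between spherical Brownian motion and the Ornstein–Uhlenbeck process (McKean, 1973). Klartag & Regev (2011) show that random subspaces measure even exponentially small sets accurately. Equation 15 below is an estimate of that kind, and Theorem 3.1 is a dynamical counterpart. Bogachev et al. (2016) compare non-degenerate diffusions with different coefficients by an entropy method. Here, once the subspace is fixed and $p<P$, the two processes have mutually singular laws.

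**Borrowed tools.** Our gradient estimate uses reflection coupling (Lindvall & Rogers, 1986), in the spirit of Porretta & Priola (2013). Equation 7 is an infinitesimal form of the entropy method. Writing an error term as a divergence is a standard idea in homogenization (Jikov et al., 1994). The new ingredient is the filter of Appendix A.4, which does this with operators that barely change the loss.

## 3 GLOBAL SCALE-TIME EQUIVALENCE

### 3.1 The noisy random subspace model

**Setup.** Let $F:\mathbb R^P\to\mathbb R$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^P$. The *large model* follows Langevin dynamics with weight decay:
$$dB_s=-(B_s+\nabla F(B_s))\,ds+\sqrt2\,dW_s,\qquad B_0\sim\gamma. \tag{1}$$
Let $R\in\mathbb R^{P\times p}$ have independent standard Gaussian entries. It is drawn once and never changed. The *model of scale $p$* has parameters $\beta_t=R\theta_t$. The vector $\theta_t$ starts from the uniform measure $\sigma$ on the unit sphere $\mathbb S\subset\mathbb R^p$ and follows Langevin dynamics there, with generator
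$$\Delta_{\mathbb S}-\nabla_{\mathbb S}F_R\cdot\nabla_{\mathbb S},\qquad F_R(\theta)=F(R\theta). \tag{2}$$
Neither the learning rate nor the temperature depends on $p$. The two processes have equilibria proportional to $e^{-F}\gamma$ and $e^{-F_R}\sigma$. Let $d(s)$ be the total variation distance of $B_s$ from its equilibrium, and let $d_R(t)$ be that of $\theta_t$ given $R$.

**Which losses are covered?** Suppose an $l$-Lipschitz loss $L$ is trained at temperature $1/N$, with parameters $\beta_0+R\theta$ and $|\theta|=a$. After a change of time unit common to all scales, this is the model above with $F(x)=NL(\beta_0+ax)$ and $\Lambda=\max(1,Nal)$. The large model then has weight decay $1/(Na^2)$ toward $\beta_0$.

For example, take a ReLU network of depth $k$ with inputs in the unit ball and cross-entropy loss. Project each weight matrix onto the spectral ball of radius $c$ before use. Then $l\le\sqrt{2k}\,c^{k-1}$, for all widths and all datasets, and every layer is trained.

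### 3.2 Main result

Put $\delta_p=(\Lambda^2+\log p)^5/\sqrt p$.

**Theorem 3.1** (Global scale-time equivalence). *There is an absolute constant $C$ such that the following hold for all $P\ge1$, all $p\ge2$ and every $\Lambda$-Lipschitz $F$.*

*(a) For every measurable $g:\mathbb R^P\to[-1,1]$,*
$$\mathbb E_R\,\sup_{t\ge0}\Big|\mathbb E[g(\beta_t)\mid R]-\mathbb E\,g(B_{(p-1)t})\Big|\le C\delta_p. \tag{3}$$

*(b) With the law of $\beta_t$ averaged over $R$,*
$$\sup_{t\ge0}\,\mathrm{TV}\big(\mathrm{Law}(\beta_t),\mathrm{Law}(B_{(p-1)t})\big)\le C\delta_p.$$

*(c)* $\ \mathbb E_R\sup_{t\ge0}|d_R(t)-d((p-1)t)|\le C\delta_p$.

The proof is in Appendix A. The observable $g$ need not be continuous, so it may be the test classification error. Part (c) says that a random subspace neither creates nor removes the bottlenecks that delay equilibration from a random start.

**Why the error does not accumulate.** Restrict the density of the large model to the subspace. The result solves the small model's Fokker–Planck equation, up to a residual that is linear in the large model's probability current. Apart from exponentially small terms, we split this residual into two parts.

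The first is the divergence of a small vector field. Its effect is controlled by the free energy that training dissipates, which is polynomial in $\Lambda$ however long training lasts. The second is controlled by the rate of change of the density, which decays like $1/s$. Its total up to time $T$ grows only like $\log T$. We can therefore follow both models for an exponentially long time, after which they are at equilibrium.

The split must hold relative to a density that varies by a factor $e^{c\Lambda^2}$. Inverting the Laplacian would lose this factor. We use instead a polynomial in two short-time averaging operators, chosen to cancel the obstructing spherical harmonics exactly.

**Corollary 3.2** (Two scales). *Fix $g$ as in (a), scales $p_1,p_2\ge2$ and $\epsilon>0$. With probability at least $1-\epsilon$ over the two subspaces, the conditional means of $g$ in the two models differ by at most $C(\delta_{p_1}+\delta_{p_2})/\epsilon$, simultaneously for all times with $(p_1-1)t_1=(p_2-1)t_2$.*

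This follows from equation 3 and the triangle and Markov inequalities.

### 3.3 What can be improved?

**Proposition 3.3** (proof in Appendix B).

*(a) There is a smooth Lipschitz loss of two coordinates for which noiseless, unconstrained gradient flow from $\theta=0$ moves distance $1$ from its reference trajectory by $pt=2\log p$, with probability tending to one.*

*(b) The left side of equation 3 can be at least $c/\sqrt p$ for all large $p$, even when $F=0$.*

*(c) If $p\le\Lambda^2/100$, the distance in Theorem 3.1(b) can exceed $1/2$.*

**How much noise is needed?** A vanishing amount is enough. For a fixed $l$-Lipschitz loss, choose $N=p^{1/30}$ and $a=p^{-1/120}$. The temperature, the spread of the initialization and the weight decay all tend to zero. Theorem 3.1 still gives error $O(p^{-1/4})$ for all time.

## 4 A CONSEQUENCE: TWO DOUBLE DESCENTS, ONE CURVE

Let $g(\beta)\in[0,1]$ be a test error. Write $\mathrm{Err}(p,t)=\mathbb E\,g(\beta_t)$ and $\mathrm{Err}_\infty(s)=\mathbb E\,g(B_s)$.

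**Corollary 4.1.** *For all $p\ge2$ and $t\ge0$,*
$$|\mathrm{Err}(p,t)-\mathrm{Err}_\infty((p-1)t)|\le C\delta_p.$$

This is immediate from Theorem 3.1(b). Suppose that, at a fixed time, the error at scale $p_2$ exceeds the errors at scales $p_1<p_2<p_3$ by more than $2C\max_i\delta_{p_i}$. Then the large model's error rises and falls in time. Conversely, every rise and fall in time appears as a rise and fall in scale, for large enough scales and a suitable $t$. Optimal stopping removes the dependence on scale, since $\inf_t\mathrm{Err}(p,t)$ is within $C\delta_p$ of $\inf_s\mathrm{Err}_\infty(s)$.

Any other mechanism of parameter-wise double descent is thus confined, at fixed accuracy, to scales polynomial in $\Lambda$. The corollary uses the large model's actual learning curve. It does not assert the particular linear formula in the conjecture of Anonymous (2027).

## 5 DISCUSSION

**Limitations.** (1) We have not optimized the exponent. The bound is informative for $p\gg\Lambda^{20}$, while Proposition 3.3 only forces $p\gtrsim\Lambda^2$. The constant $\Lambda$ also grows as the temperature falls. (2) Time is continuous and the noise is isotropic. The proof uses reversibility, which minibatch noise generally lacks. (3) We compare laws at each time, not individual trajectories. (4) Scale means subspace dimension, not network width.

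**Outlook.** The main quantitative question is the correct power of $\Lambda$. The main structural one is whether a comparable theorem holds without reversibility.

## A PROOF OF THEOREM 3.1

Let $q=p-1$, and measure the small model's time by $s=qt$. For a sufficiently large absolute constant $C_0$, set
$$H=C_0(\Lambda^2+\log p),\qquad T=e^{2H},\qquad \delta=H^5/\sqrt p.$$
We may assume $p\ge H^{10}$, since otherwise there is nothing to prove. Note that $e^{-H}\le1/p$. Below, $C$ and $c$ are absolute constants that do not depend on $C_0$.

We write $|\cdot|$ for Euclidean and Frobenius norms. The notation $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refers to $L^2(\gamma)$ or, for functions of $(R,\theta)$, to $L^2$ with $R$ Gaussian and $\theta\sim\sigma$ independent.

Until Appendix A.7, we also assume that $F$ is smooth with bounded derivatives of all orders, and that $\sup F-\inf F\le H$. We normalize $\int e^{-F}d\gamma=1$.

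### A.1 Estimates for the large model

Let $\nabla^*V=x\cdot V-\operatorname{div}V$ be the adjoint of $\nabla$. Gaussian integration by parts gives
$$\|\nabla^*V\|^2=\|V\|^2+\int\operatorname{tr}(\nabla V\,\nabla V)\,d\gamma. \tag{4}$$
Let $\rho_s$ be the density of $B_s$ with respect to $\gamma$, and let $\mathcal A=\Delta-(x+\nabla F)\cdot\nabla$. By reversibility, $u_s=\rho_se^F$ equals $e^{s\mathcal A}e^F$. Hence $\inf F\le\log u_s\le\sup F$ and $e^{-H}\le\rho_s\le e^H$. The spatial derivatives of $u$ are bounded on bounded time intervals, which justifies the integrations by parts below. We have
$$\partial_s\rho=-\nabla^*V,\qquad V=\nabla\rho+\rho\nabla F=\rho\nabla\log u. \tag{5}$$

A perturbation of oscillation $H$ lowers a spectral gap by a factor of at most $e^H$ (Holley & Stroock, 1987). So $\mathcal A$ has gap at least $e^{-H}$, and
$$\|\rho_T-e^{-F}\|_{L^1(\gamma)}\le e^{H/2}\exp(-Te^{-H})\le e^{-H}. \tag{6}$$
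Define $I_s=\|V/\sqrt\rho\|^2$, $\Theta_s=\|\partial_s\rho/\sqrt\rho\|$ and $G_s=\|\nabla V/\sqrt\rho\|$.

**Lemma A.1.** *The functions $\log u_s$ and $\log\rho_s$ are $15H$-Lipschitz. Moreover,*
$$\int_0^\infty I_s\,ds\le H,\qquad \int_0^T\Theta_s\,ds+\int_0^1G_s\,ds\le CH^{3/2},\qquad\int_1^\infty G_s^2\,ds\le CH^3,$$
*and $I_s,\Theta_s,G_s\le CH^2$ for $s\ge1$.*

*Proof.* **Lipschitz bound.** The function $v=\log u$ solves $\partial_sv=\mathcal Av+|\nabla v|^2$, with $v_0=F$. Fix $s$ and points with $|x-y|\le1/\Lambda$. Run two copies $X,Y$ of equation 1 from $x,y$. Add the drift $2\nabla v_{s-t}(X_t)$ to both, and a further drift $\kappa_t$ to $Y$.

By Itô's formula, $v_{s-t}(X_t)$ has drift $|\nabla v(X)|^2$, so $\mathbb E\int_0^s|\nabla v(X)|^2dt\le H$. The difference $v_{s-t}(X_t)-v_{s-t}(Y_t)$ has drift
$$|\nabla v(X)-\nabla v(Y)|^2-\kappa\cdot\nabla v(Y)\ \ge\ -|\kappa||\nabla v(X)|-|\kappa|^2/4.$$
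First use the same noise for both copies, and choose $\kappa$ so that $X_t-Y_t=(1-\Lambda^2t)_+(x-y)$. Then $|\kappa|\le4\Lambda$ and $\int|\kappa|^2dt\le16$. Therefore
$$v_s(x)-v_s(y)\le1+4\sqrt H+4\le9\sqrt H.$$

Next take $\kappa=0$ and couple the noises by reflection. Stop when $|X-Y|$ hits $0$ or $1/\Lambda$, or when $t=s$. The difference is now a submartingale. The distance $|X-Y|$ has drift at most $2\Lambda$ and quadratic variation $8t$. Hence $\phi(|X-Y|)$ is a supermartingale, where $\phi(a)=1-e^{-\Lambda a/2}$.

On $[0,1/\Lambda]$ we have $\Lambda a/3\le\phi(a)\le\Lambda a/2$. In each of the three stopping cases, the difference is thus at most $27\sqrt H\,\phi(|X-Y|)$. It follows that $v_s(x)-v_s(y)\le14\Lambda\sqrt H|x-y|$. Since $\Lambda\le\sqrt H$, both Lipschitz claims follow, and $I_s\le CH^2$.

**Time derivative.** In this step, spatial integrals are against $e^{-F}\gamma$. The entropy $\int u\log u$ is nonnegative, is at most $H$ initially, and has derivative $-I_s$. So $\int I_s\,ds\le H$.

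The function $y=s\,\partial_su$ solves $\partial_sy=\mathcal Ay+\mathcal Au$. Hence
$$\frac d{ds}\int\frac{y^2}u=-2\int u\,|\nabla(y/u)|^2-2\int\nabla(y/u)\cdot\nabla u\le\frac{I_s}2. \tag{7}$$
The integral on the left is $s^2\Theta_s^2$. Thus $\Theta_s^2\le\min(H/s^2,\ CH^2/s)$.

**Gradient of the current.** Let $W=V/\sqrt\rho=2e^{-F/2}\nabla\sqrt u$. Then $|\nabla W-\nabla W^\top|\le\Lambda|W|$. Combining the identity $|\nabla W|^2=\operatorname{tr}(\nabla W\nabla W)+\frac12|\nabla W-\nabla W^\top|^2$ with equation 4 gives $\|\nabla W\|\le\|\nabla^*W\|+\Lambda\|W\|$. The product rule and $|\nabla\log\rho|\le15H$ then give $G_s\le\Theta_s+CH\sqrt{I_s}$. The remaining claims follow by integration, using $\log T=2H$. $\square$

### A.2 Restricting the density to the subspace

Let $D=q^{-1/2}\nabla_{\mathbb S}$, with adjoint $D^*=-q^{-1/2}\operatorname{div}_{\mathbb S}$. Let $\Pi_\theta$ be the projection onto $\theta^\perp$. For functions $f$ and vector fields $V$ on $\mathbb R^P$, define
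$$Jf(R,\theta)=f(R\theta),\qquad JV(R,\theta)=q^{-1/2}\,\Pi_\theta R^\top V(R\theta).$$
If $\xi_1,\dots,\xi_q$ is an orthonormal basis of $\theta^\perp$, then $R\theta,R\xi_1,\dots,R\xi_q$ are independent standard Gaussians. So both maps are $L^2$ isometries. Also $DJf=J\nabla f$.

The formula $\operatorname{div}_{\mathbb S}(\Pi_\theta X)=\operatorname{tr}(\Pi_\theta\nabla X)-q\,\theta\cdot X$ gives
$$r:=J\nabla^*V-D^*JV=\frac1q\sum_{i=1}^q\Big[(R\xi_i)^\top\nabla V(R\theta)\,R\xi_i-\operatorname{tr}\nabla V(R\theta)\Big].$$
Given $\theta$ and $R\theta$, the summands are independent and centered, with variance at most $2|\nabla V|^2$. Take $V$ from equation 5 and put $\nu_s=J\rho_s$. Then
$$\partial_s\nu=-D^*(D\nu+\nu DF_R)-r,\qquad \nu_0=1,\qquad \|r/\sqrt\nu\|\le\sqrt{2/q}\;G_s. \tag{8}$$
The true density $\mu_s$ of $\theta$ given $R$ solves the same equation without $r$.

### A.3 Harmonic content of restricted functions

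We use the spectral decomposition of forms on the sphere (Ikeda & Taniguchi, 1978). Let $\mathcal Y_\ell$ be the spherical harmonics of degree $\ell$, and let $\omega_\ell=\ell(\ell+p-2)$.

- Tangent fields decompose orthogonally into the spaces $D\mathcal Y_\ell$, $\ell\ge1$, and spaces $\mathcal C_\ell$, $\ell\ge2$, of divergence-free fields.
- The Cartesian components of fields in $D\mathcal Y_\ell$ lie in $\mathcal Y_{\ell-1}\oplus\mathcal Y_{\ell+1}$. Those of fields in $\mathcal C_\ell$ lie in $\mathcal Y_{\ell-1}$.
- The Casimir operator $\Omega$ of the rotation action equals $\omega_\ell$ on $\mathcal Y_\ell$ and $D\mathcal Y_\ell$, and $\omega_\ell-2\ell$ on $\mathcal C_\ell$. On functions, $\Omega=-\Delta_{\mathbb S}$.

We say that these three spaces have *level* $\ell$. The *mass* of a component is its squared norm.

Define $\mathcal L\ge0$ by $\mathcal L(\mathcal L+p-2)=\Omega$. At level $\ell$ it equals $\ell$, except on $\mathcal C_\ell$, where $0\le\ell-\mathcal L\le\min(1,2\ell/p)$. Let $\mathcal N$ be the Ornstein–Uhlenbeck number operator in $R$, which equals $k$ on Hermite degree $k$. The operators $\mathcal L$ and $\mathcal N$ commute with each other and with $D^*$. Fix
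$$\tau=H^{-7/2},\qquad n=2\lceil H^{19/4}\rceil,$$
so that $n^2/p\le CH^{-1/2}$ and $\tau n\ge2H^{5/4}$.

**Lemma A.2.** *Let $U=Jf$ or $U=JV$, where $f$ has pure Hermite degree $k$, $V$ has pure Hermite degree $k-1$, and $\|U\|=1$.*

*(a) $\mathcal NU=kU$, and $U$ has only levels $k-2j$ with $j\ge0$. If $k\le2n$, level $k-2j$ has mass at most $C(4k^2/p)^j$.*

*(b) If $k>2n$, then $\|e^{-\tau\mathcal L/2}U\|^2\le Ce^{-\tau n}$.*

*(c) The level-$k$ part of $D^*JV$ is $(q+k-1)/q$ times that of $J\nabla^*V$.*

*Proof.* The claim about $\mathcal N$ follows from the independence of $R\theta$ and the $R\xi_i$.

**Functions.** Put $z=\theta\cdot\theta'$. Let $\Gamma_\ell$ be the Gegenbauer polynomials of $\mathbb S$, normalized by $\Gamma_\ell(1)=1$. A random function with second-moment kernel $\sum_\ell a_\ell\Gamma_\ell(z)$ has mass $a_\ell$ at level $\ell$. The kernel of $Jf$ is $z^k=\sum_\ell c_{k,\ell}\Gamma_\ell(z)$.

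The Gegenbauer recurrence reads
$$z\Gamma_\ell=(1-b_\ell)\Gamma_{\ell+1}+b_\ell\Gamma_{\ell-1},\qquad b_\ell=\frac{\ell}{2\ell+p-2}.$$
So $c_{k,\cdot}$ is the law, after $k$ steps, of a walk from $0$ that steps down with probability at most $k/p$ and otherwise steps up. A union bound gives $c_{k,k-2j}\le(k^2/p)^j$. This proves (a) for functions.

**Fields.** Define $b$ by $(k-1)b=\int\operatorname{tr}(\nabla V\nabla V)\,d\gamma$, with $b=0$ if $k=1$. Since $\|\nabla V\|^2=k-1$, we have $|b|\le1$. By equation 4, $\|\nabla^*V\|^2=1+(k-1)b\le k$.

For $\xi\perp\theta$ and $\xi'\perp\theta'$, Gaussian integration by parts in $R\xi$ and then in $R\xi'$ yields
$$\begin{aligned}q\,\mathbb E_R\big[(U(\theta)\cdot\xi)(U(\theta')\cdot\xi')\big]&=z^{k-1}\,\xi\cdot\xi'+(k-1)b\,z^{k-2}(\xi\cdot\theta')(\theta\cdot\xi')\\&=(1-b)\,z^{k-1}\,\xi\cdot\xi'+\tfrac bk\,\partial_\xi\partial_{\xi'}z^k.\end{aligned} \tag{9}$$
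Take the divergence in both variables, using $\operatorname{div}_{\mathbb S}(z^{k-1}\Pi_\theta\xi')=-\frac{q+k-1}k\partial_{\xi'}z^k$. This shows that $D^*U$ has kernel
$$\frac1{kq^2}\big[(1-b)(q+k-1)\Omega+b\Omega^2\big]z^k.$$
The operator $D^*$ multiplies masses in $D\mathcal Y_\ell$ by $\omega_\ell/q$. So the mass of $U$ in $D\mathcal Y_\ell$ is
$$c_{k,\ell}\,\frac{(1-b)(q+k-1)+b\,\omega_\ell}{kq}, \tag{10}$$
which is at most $Cc_{k,\ell}$ when $k\le p$.

Taking the trace of equation 9 shows that the kernels of the Cartesian components of $U$ sum to
$$z^{k-1}-q^{-1}\|\nabla^*V\|^2\,z^{k-1}(1-z^2). \tag{11}$$
Their total mass $\kappa_i$ in $\mathcal Y_i$ is therefore at most $c_{k-1,i}+(k/q)c_{k+1,i}$. The mass of $U$ in $\mathcal C_\ell$ is at most $\kappa_{\ell-1}$. It vanishes for $\ell>k$, because $U$ is the tangential part of a polynomial field of degree at most $k-1$. This proves (a).

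**Part (c).** If $V=\nabla f$, then $\nabla^*V=kf$ and $D^*JV=\Omega Jf/q$, and the claim follows from $\omega_k=k(q+k-1)$. If $\nabla^*V=0$, then $1+(k-1)b=0$, so equation 10 vanishes at $\ell=k$. Every $V$ is the sum of $\nabla(\nabla^*V)/k$ and a field of this second kind.

**Part (b).** On functions, $e^{-\tau\mathcal L}$ is the Poisson kernel. Let $Z$ be the overlap $\theta\cdot\theta'$ under this kernel, so that $\mathbb E\Gamma_\ell(Z)=e^{-\tau\ell}$. Then
$$\mathbb EZ^n=\sum_jc_{n,n-2j}\,e^{-\tau(n-2j)}\le Ce^{-\tau n}.$$
For $k>2n$, both $z^k$ and equation 11 are bounded in absolute value by $Cz^n$. Here we use that $n$ is even and that $(k-1)|z|^{(k-1)/2}(1-z^2)\le4$.

This proves (b) for functions. For fields it gives $\sum_ie^{-\tau i}\kappa_i\le Ce^{-\tau n}$. Level $\ell$ has mass at most $\kappa_{\ell-1}+\kappa_{\ell+1}$, and $\mathcal L\ge\ell-1$ there, so (b) follows. $\square$

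### A.4 The filter

Let $m=\lceil12H\rceil$, $h=\tau/m$ and $\varepsilon=1/(\tau\sqrt p)=H^{7/2}/\sqrt p$. Define
$$S=e^{-\tau\mathcal L},\qquad M=\frac q{q+\mathcal N-1},\qquad Q=\prod_{j=1}^m\frac{e^{-h\mathcal N}-e^{-2jh}e^{-h\mathcal L}}{1-e^{-2jh}}.$$
These operators commute with $D^*$, so the residual splits exactly as
$$r=(1-S)r+Q(J\nabla^*V-D^*MJV)+(S-Q)J\nabla^*V-D^*(S-QM)JV. \tag{12}$$

**Lemma A.3.** *For all $f,V\in L^2(\gamma)$:*

*(a) $\|(S-Q)Jf\|\le C\varepsilon\|f\|$ and $\|(S-QM)JV\|\le C\varepsilon\|V\|$.*

*(b) If also $\nabla V\in L^2(\gamma)$, then $\|Q(J\nabla^*V-D^*MJV)\|\le e^{-5H}(\|V\|+\|\nabla^*V\|)$.*

*(c) $\big\|\int QJf\,d\sigma-\int f\,d\gamma\big\|\le e^{-5H}\|f\|$.*

*Proof.* Different values $k$ of $\mathcal N$ give orthogonal contributions. So fix $k$ and normalize as in Lemma A.2. We have $Q=S\chi(\mathcal N-\mathcal L)$, where
$$\chi(y)=\prod_{j=1}^m(1-x_j),\qquad x_j=\frac{1-e^{-hy}}{1-e^{-2jh}}.$$
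For $y\ge0$ we have $0\le x_j\le\min(y/j,1/h)$. Consequently
$$\chi(2)=\chi(4)=\dots=\chi(2m)=0,\qquad|\chi(y)|\le\min(e^y,h^{-m}),$$
and $|1-\chi(y)|\le my$ for $y\le1$.

**Low degrees, $k\le2n$.** At level $k$, the operator $S-Q$ vanishes on functions, and $S-QM$ has norm at most $Ce^{-\tau k}mk/p$ on fields. At level $k-2j$ with $j\ge1$, both have norm at most $Ce^{-\tau k}e^{3j}$. Since $4e^6k^2/p\le1/e$, Lemma A.2(a) bounds the squared norms in (a) by
$$Ce^{-2\tau k}\Big[\frac{m^2k^2}{p^2}+\sum_{j\ge1}\Big(\frac{4e^6k^2}p\Big)^j\Big]\le Ce^{-2\tau k}\frac{k^2}p\le C\varepsilon^2.$$

In (b), level $k$ cancels by Lemma A.2(c), and $Q$ annihilates levels $k-2,\dots,k-2m$. The norm of $D^*$ at level $\ell$ is $\sqrt{\omega_\ell/q}\le\ell$. The remaining levels therefore contribute a squared norm of at most $Ck^2\sum_{j>m}e^{-j}\le e^{-10H}$.

In (c), integration over $\theta$ selects level $0$. The term $k=0$ gives $\int f\,d\gamma$. For $k\ge1$, level $0$ lies below level $k$, so the estimate just used applies.

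**High degrees, $k>2n$.** Use $|\chi|\le h^{-m}$, $\|D^*e^{-\tau\mathcal L/2}\|\le1/\tau$ and Lemma A.2(b). Each expression is at most $\|f\|$, $\|V\|$ or $\|V\|+\|\nabla^*V\|$, as appropriate, times
$$C\tau^{-1}h^{-m}e^{-\tau n/2}\le\exp(CH\log H-H^{5/4})\le e^{-6H}.\qquad\square$$

### A.5 The filter is local

Lemma A.3 concerns unweighted norms. We now transfer it to norms weighted by $\rho=\rho_s$, for a fixed $s$. Put $\psi=\log\rho$.

**Moves.** A *move* runs the Ornstein–Uhlenbeck process on $R$, and independently rotates $\theta$ by Brownian motion on $SO(p)$, with generator $-\Omega$, for a time $\zeta$. It produces a pair $(R',\theta')$ with the same law as $(R,\theta)$. It acts on functions by evaluation at $(R',\theta')$, and on fields by evaluation followed by the inverse rotation.

Put $p_*=(p-2)/2$. The operator $e^{-a\mathcal N}e^{-b\mathcal L}$ is the average of a move with Ornstein–Uhlenbeck time $a$ and an independent inverse Gaussian time $\zeta$ satisfying
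$$\mathbb Ee^{-\lambda\zeta}=\exp\Big(-b\big(\sqrt{\lambda+p_*^2}-p_*\big)\Big),\qquad\lambda\ge-p_*^2.$$
The operator $M$ is $q/(q-1)$ times the average of $e^{-a'\mathcal N}$ over an exponential time $a'$ of rate $q-1$.

Expanding the product, $S-Q$ and $S-QM$ are linear combinations of averaged moves with $a,b\le\tau$. The absolute values of the coefficients sum to at most
$$A=1+2(2/h)^m\le e^{CH\log H}.$$

**Moves barely change $\psi$.** We claim that each of these moves satisfies
$$\mathbb P\big(|\psi(R\theta)-\psi(R'\theta')|>1\big)\le e^{-cH^{3/2}}. \tag{13}$$
Markov's inequality with $\lambda=-p_*^2$ gives $\mathbb P(\zeta>2\tau/p_*)\le e^{-p_*\tau}$. During the rotation, the overlap with $\theta$ has drift at least $-q$ and quadratic variation rate at most $2$. The exponential martingale inequality then gives
$$\mathbb P(\theta\cdot\theta'<1-6\tau)\le2e^{-p_*\tau/8}. \tag{14}$$
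Also $\mathbb P(a'>\tau)=e^{-(q-1)\tau}$. These probabilities are small enough, since $p\tau\ge H^6$.

Condition on $\theta$, $\theta'$ and the times, outside these events. Then $R\theta$ and $R'\theta'$ are standard Gaussians with correlation at least $1-8\tau$. We can write them as $X\pm\eta X'$, where $X'$ is standard Gaussian, independent of $X$, and $\eta^2\le4\tau$. Given $X$, the difference of the two values of $\psi$ is an odd, $30H\eta$-Lipschitz function of $X'$. Gaussian concentration proves equation 13, because $H^2\tau=H^{-3/2}$.

**Lemma A.4.** *Let $w(R,\theta)$ be smooth in $\theta$ with $|w|\le1$, and let $\mathcal E_s(w)=\|\sqrt{\nu_s}\,Dw\|$. Take $V$ and $r$ from equations 5 and 8, and any $f\in L^2(\gamma)$. Then:*

*(a) $|\langle(S-Q)Jf,w\rangle|\le C\varepsilon\|f/\sqrt\rho\|$.*

*(b) $|\langle(S-QM)JV,Dw\rangle|\le(C\varepsilon\sqrt{I_s}+e^{-3H})\,\mathcal E_s(w)$.*

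*(c) $|\langle(1-S)r,w\rangle|\le Cp^{-1/2}G_s\,(\mathcal E_s(w)+e^{-3H})$.*

*Proof.* **(a)** For $i\in\mathbb Z$, put
$$f_i=f\,\mathbf 1\{\psi\in[i,i+1)\},\qquad w_i=w\,\mathbf 1\{J\psi\in[i-1,i+2)\}.$$
On the supports of $f_i$ and $w_i$, the weights $\rho$ and $\nu$ are within a constant factor of $e^i$. Each point lies in the support of at most three of the $w_i$. By Lemma A.3(a) and Cauchy–Schwarz,
$$\sum_i|\langle(S-Q)Jf_i,w_i\rangle|\le C\varepsilon\sum_i\|f_i\|\|w_i\|\le C\varepsilon\|f/\sqrt\rho\|\,\|w\sqrt\nu\|.$$
The last factor is at most $1$.

The remaining terms $\langle(S-Q)Jf_i,w-w_i\rangle$ receive contributions only from the bad event in equation 13. Their sum is at most $A$ times the largest value, over our moves, of
$$\mathbb E\big[|Jf(R',\theta')|\,|w(R,\theta)|\,\mathbf 1_{\rm bad}\big]\le e^{H/2}\|f/\sqrt\rho\|\;\mathbb P({\rm bad})^{1/2}.$$
This proves (a), since $H^{3/2}$ dominates $H\log H$.

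**(b)** Repeat the argument with $V$ and $Dw$ in place of $f$ and $w$. The bad event now contributes at most $A\|JV\|_{L^4}\|Dw\|\,\mathbb P({\rm bad})^{1/4}$. Here $\|JV\|_{L^4}\le CHe^H$ and $\|Dw\|\le e^{H/2}\mathcal E_s(w)$.

**(c)** Since $S$ is self-adjoint, the left side is at most $\mathbb E[|r(R,\theta)|\,|w(R,\theta)-w(R,\theta')|]$, with $\theta'$ drawn from the kernel of $S$. By symmetry, $\theta'$ is reached from $\theta$ along a geodesic with uniform direction and independent length $\varphi\le\pi$. Parameterize it as $\theta_x$, $x\in[0,1]$, with unit tangent $\xi_x$.

Given the geodesic, $R\xi_x$ is standard Gaussian and independent of $R\theta_x$. By Jensen's inequality,
$$Y=\int_0^1|\nabla\psi(R\theta_x)\cdot R\xi_x|\,dx\quad\text{satisfies}\quad\mathbb E\,e^{Y^2/(30H)^2}\le\sqrt2.$$
By equation 14, $\varphi^2\le C\tau$ except with probability $2e^{-p_*\tau/8}$. Hence $\varphi Y\le1$ outside an event of probability $e^{-cH^{3/2}}$. That event contributes at most $2\|r\|e^{-cH^{3/2}/2}\le e^{-3H}\|r/\sqrt\nu\|$.

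When $\varphi Y\le1$, the weight $\nu$ changes by a factor of at most $e$ along the geodesic. This event therefore contributes at most
$$C\int_0^1\mathbb E\Big[\frac{|r|}{\sqrt\nu}(\theta)\,\sqrt{\nu(\theta_x)}\,|\nabla_{\mathbb S}w(\theta_x)\cdot\xi_x|\Big]dx\le C\|r/\sqrt\nu\|\,\mathcal E_s(w).$$
In the last step, $(\theta_x,\xi_x)$ is a uniform orthonormal pair, so $|\nabla_{\mathbb S}w\cdot\xi_x|^2$ averages to $|Dw|^2$. Equation 8 finishes the proof. $\square$

**A sampling estimate.** Let $\mathcal R(f)=\int Jf\,d\sigma-\int f\,d\gamma$. In Lemma A.4(a), take $w$ to be the sign of $\int(S-Q)Jf\,d\sigma$, which depends only on $R$. Since $S$ preserves integrals over $\theta$, Lemma A.3(c) gives, for every $s$,
$$\mathbb E_R|\mathcal R(f)|\le C\varepsilon\,\|f/\sqrt{\rho_s}\|. \tag{15}$$

### A.6 Comparing the two densities

For every $w$ as in Lemma A.4, we have
$$|\langle r_s,w\rangle|\le a_s\,\mathcal E_s(w)+b_s,\qquad\int_0^Ta_s^2\,ds\le C\delta^2,\qquad\int_0^Tb_s\,ds\le C\delta. \tag{16}$$
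For $s\le1$, equation 8 allows $a_s=0$ and $b_s=CG_s/\sqrt p$. For $1<s\le T$, equation 12, Lemma A.3(b) and Lemma A.4 allow
$$a_s=C\big(\varepsilon\sqrt{I_s}+G_s/\sqrt p+e^{-3H}\big),\qquad b_s=C\big(\varepsilon\Theta_s+e^{-3H}\big).$$
The integral bounds follow from Lemma A.1 and $\varepsilon H^{3/2}=\delta$.

Choose a time $s_*\le T$ and a smooth function $\phi:\mathbb S\to[-1,1]$ from a finite list, measurably in $R$. Let $w_s$ solve the backward equation
$$\partial_sw=D^*Dw+DF_R\cdot Dw,\qquad w_{s_*}=\phi.$$
The maximum principle gives $|w|\le1$. By equation 8,
$$\frac d{ds}\int w\nu\,d\sigma=-\int rw\,d\sigma,\qquad\frac d{ds}\int(1-w^2)\nu\,d\sigma=-2\int|Dw|^2\nu\,d\sigma-\int r(1-w^2)\,d\sigma.$$

Put $X^2=\mathbb E_R\int_0^{s_*}\!\int|Dw|^2\nu\,d\sigma\,ds$. This is finite, since the energy identity in $L^2(e^{-F_R}\sigma)$ bounds it by $e^{2H}$. The quantity $\int(1-w^2)\nu\,d\sigma$ is nonnegative, and it is at most $1$ at time zero. Integrate the second identity and apply equation 16 to $(1-w_s^2)\mathbf 1\{s\le s_*\}$. This gives
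$$2X^2\le1+C\delta X+C\delta,$$
so $X\le C$.

The integral $\int w\mu\,d\sigma$ is constant in time, and $\mu_0=\nu_0$. The first identity and equation 16 therefore give
$$\mathbb E_R\int\phi\,(\nu_{s_*}-\mu_{s_*})\,d\sigma\le C\delta X+C\delta\le C\delta.$$
Choose the maximizing entry of the list for each $R$, and let the list increase to a countable dense family. By monotone convergence,
$$\mathbb E_R\sup_{s\le T}\|\mu_s-J\rho_s\|_{L^1(\sigma)}\le C\delta. \tag{17}$$

### A.7 General losses and all times

**Truncation.** Now let $F$ be any $\Lambda$-Lipschitz function, centered under $\gamma$. Its gradient exists almost everywhere and is bounded, so Girsanov's theorem defines both processes. Gaussian concentration gives $\gamma(|F|\ge H/2)\le2e^{-C_0H/8}$ and $\int e^{2|F|}d\gamma\le2e^{2\Lambda^2}$.

Clip $F$ at $\pm H/2$ and mollify at a sufficiently small scale. The result $\tilde F$ satisfies our earlier assumptions. With $\pi$ and $\tilde\pi$ denoting the equilibrium densities relative to $\gamma$, it also satisfies
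$$\|\nabla F-\nabla\tilde F\|^2\le e^{-6H},\qquad\|\pi-\tilde\pi\|_{L^1(\gamma)}\le e^{-H}.$$

Both processes driven by $\tilde F$ have densities at most $e^H$ at all times. By Girsanov's theorem, their path laws on $[0,T]$ have relative entropy at most $Te^He^{-6H}/4$ with respect to those driven by $F$. For the small model this holds on average over $R$, because $J$ is an isometry on fields. By Pinsker's inequality, replacing $F$ with $\tilde F$ on $[0,T]$ costs at most $e^{-H}$ in expected total variation.

**Times beyond $T$.** Equations 6 and 17 now give
$$\|\rho_T-\pi\|_{L^1}\le Ce^{-H},\qquad\mathbb E_R\|\mu_T-J\pi\|_{L^1}\le C\delta. \tag{18}$$
The functions $\pi$ and $J\pi$ are invariant under the respective Fokker–Planck semigroups, which contract $L^1$. So neither distance increases after time $T$, and
$$\sup_{s\ge0}\|\rho_s-\tilde\rho_{s\wedge T}\|_{L^1}+\mathbb E_R\sup_{s\ge0}\|\mu_s-J\tilde\rho_{s\wedge T}\|_{L^1}\le C\delta. \tag{19}$$

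**Conclusion.** For part (a), equation 19 leaves only the sampling error of $f_s=g\tilde\rho_s$. Since $\mathcal R$ is linear, equation 15 and Lemma A.1, applied to $\tilde F$, give
$$\mathbb E_R\sup_{s\le T}|\mathcal R(f_s)|\le\mathbb E_R|\mathcal R(g)|+\int_0^T\mathbb E_R|\mathcal R(\partial_sf_s)|\,ds\le C\varepsilon\Big(1+\int_0^T\Theta_s\,ds\Big)\le C\delta.$$
Part (b) follows from (a) by averaging over $R$ and then taking the supremum over $g$.

For part (c), the small model's equilibrium density is $\pi_R=J\pi/\int J\pi\,d\sigma$. It satisfies
$$\|\pi_R-J\pi\|_{L^1}=\Big|1-\int J\pi\,d\sigma\Big|\le\|\mu_T-J\pi\|_{L^1}.$$
By equations 18 and 19, it remains to bound $\mathbb E_R\sup_{s\le T}|\mathcal R(f_s)|$ for $f_s=|\tilde\rho_s-\tilde\pi|$. Here $|\partial_sf_s|\le|\partial_s\tilde\rho_s|$ almost everywhere, and $\mathbb E_R|\mathcal R(f_T)|\le2e^{-H}$ by equation 6. The argument for (a), integrated backward from $T$, gives the bound $C\delta$. Finally, $\delta=C_0^5\,\delta_p$. $\square$

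## B PROOF OF PROPOSITION 3.3

In this appendix, subscripts on $\beta$, $B$ and $\theta$ denote coordinates, and $R_1$ is the first row of $R$.

**(a)** Take $L(\beta)=-\beta_1+\cos\beta_2$, unit learning rate and $\beta=R\theta$. The reference gradient flow from the origin keeps its second coordinate at zero. In effective time $s=pt$, the small model satisfies
$$\dot\beta_2=\Sigma_{21}+\Sigma_{22}\sin\beta_2,\qquad\Sigma=RR^\top/p.$$
With probability tending to one, $|\Sigma_{21}|\ge1/p$ and $\Sigma_{22}\ge3/4$. Then $y=|\beta_2|$ obeys $\dot y\ge1/p+y/2$ while $y\le1$. So $y$ reaches $1$ by time $2\log(1+p/2)\le2\log p$.

**(b)** Take $F=0$ and $g(\beta)=\cos\beta_1$. Then $\mathbb E[g\mid R]=\Phi_p(|R_1|/\sqrt p)$, where $\Phi_p(y)=\int\cos(y\sqrt p\,\theta_1)\,d\sigma$. Near $y=1$, the derivative $\Phi_p'$ converges uniformly to $-ye^{-y^2/2}$. Also $|R_1|-\sqrt p$ converges in law to a centered Gaussian of variance $1/2$. So the expected distance of $\mathbb E[g\mid R]$ from any constant is at least $c/\sqrt p$.

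**(c)** Take $F(\beta)=\Lambda\beta_1$. As time grows, $B_1$ converges in law to a Gaussian with mean $-\Lambda$ and variance $1$. The small model always has $|\beta_1|\le|R_1|$, and $\mathbb P(|R_1|\ge\Lambda/2)\le4p/\Lambda^2\le1/25$. Since $\Lambda^2\ge200$, at large times the two laws differ by more than $1/2$ on the set $\{\beta_1\le-\Lambda/2\}$. $\square$
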